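# A Short Proof of No Manipulation for Category Tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dekel and Feinberg (2005) constructed a random test of a predicted distribution over infinite binary sequences that passes the true distribution almost surely and cannot be manipulated. Every randomized prediction fails it with probability 1 on an uncountable set of realizations, and under the continuum hypothesis on a category II set. We give a short proof of their theorem. Our test derives from the prediction a deadline for the $n$th occurrence of the outcome 1, and rejects if infinitely many occurrences come late. One application of the Borel–Cantelli lemma shows that the truth passes. A second shows that every randomized prediction fails outside a category I set. As in Olszewski and Sandroni (2009), whose construction we simplify, the test is deterministic and the continuum hypothesis is not needed. The same deadlines give the finite approximations. **JEL Classification:** C12, D83

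## 1 Introduction

Dekel and Feinberg (2004) proposed *category tests* for judging someone who claims to know the distribution of a binary stochastic process. The claimant announces a distribution $P$. The tester then names a category I set of realizations to which $P$ assigns probability 1, and passes him if the realization falls in that set.¹

A claimant who knows nothing may try to pass by choosing his announcement at random. Dekel and Feinberg (2005) showed that a suitable random category test defeats every such attempt. With probability 1 the claimant fails throughout an uncountable set of realizations, and under the continuum hypothesis throughout a category II set. In this paper we prove their theorem with one explicit test. The failure set we obtain is the complement of a category I set, and the proof uses only the Borel–Cantelli lemma and Baire's theorem.

The theorem stands in contrast to the results on calibration tests, which an uninformed predictor can pass on every realization (Foster and Vohra (1998), Lehrer (2001)). Shmaya (2008) extended manipulability to all Borel tests that pass the truth and use only the forecasts made along the realized sequence. The tests considered here use the entire announced distribution.

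Dekel and Feinberg (2006) obtained a deterministic unmanipulable test under the continuum hypothesis. The closest work to ours, and the simplest earlier proof we know, is Olszewski and Sandroni (2009, Theorem 1). They removed that hypothesis and obtained failure outside a category I set, so these improvements are theirs. They enumerate a dense set of paths $s^1,s^2,\ldots$. For every pair $(i,k)$ they choose a cylinder around $s^i$ which, with $s^i$ removed, has predicted probability at most $2^{-(i+k)}$. They reject on the intersection over $k$ of the unions over $i$ of these cylinders, less the dense set. They then argue that smaller cylinders lie inside those of most of the predictions a manipulator may draw. We keep their underlying idea, that the thresholds a test assigns to a random prediction can be bounded in probability.²

Our contribution is to make the two halves of the theorem the same statement. We describe a realization by a sequence of integers, the dates of its 1's. We describe a prediction by another sequence of integers, its deadlines for those dates. Every random sequence of integers is almost surely eventually below some fixed sequence. Applied to the dates, this fact says that the expert passes. Applied to the deadlines, it says that a manipulator does no better than someone who announces one fixed sequence of deadlines, and such a person passes only on a category I set. The enumerated dense set and the doubly indexed cylinders are no longer needed. Nor are the centers of gravity, Lusin sets and random choice of test used by Dekel and Feinberg (2005).

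¹ A set is of *category I* if it is a union of countably many nowhere dense sets, and of *category II* otherwise.

² A version of this idea with one small cylinder around one fixed path is used by Pomatto, Al-Najjar and Sandroni (2014, Theorem 3).

## 2 Tests and manipulation: definitions

Let $\Omega=\{0,1\}^{\mathbb N}$ be the set of realizations, with dates $\mathbb N=\{1,2,\ldots\}$ and the product topology. Write $\mathbb N_0=\mathbb N\cup\{0\}$. A *cylinder* is the set of realizations that extend a given finite history. A *prediction* is an element of $\Delta(\Omega)$, the set of countably additive Borel probability measures on $\Omega$, which carries the weak\* topology. Cylinders are both open and closed, so $P\mapsto P(C)$ is continuous for each cylinder $C$. A *randomized prediction* is a Borel probability measure $\mu\in\Delta(\Delta(\Omega))$. As usual, a set has probability 1 if it contains a measurable set of probability 1.

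A *test* is a map $t:\Delta(\Omega)\to 2^\Omega$, and $P$ passes at $\omega$ when $\omega\in t(P)$. The class of *category tests* is

$$T_C=\{t \mid \text{for every } P,\ t(P)\text{ is a category I set and } P(t(P))=1\}.$$

We say that $\mu$ *fails $t$ on* $S\subset\Omega$ if

$$\mu(\{Q\mid S\cap t(Q)=\emptyset\})=1. \tag{1}$$

Thus almost every prediction drawn from $\mu$ must be rejected at all points of $S$ simultaneously.

A *random test* is a probability measure $\lambda$ on some $\sigma$-field of subsets of $T_C$. The theorem of Dekel and Feinberg (2005, Propositions 2 and 4) provides a $\lambda$ such that every $\mu$ fails $\lambda$-almost every test on some uncountable set. Under the continuum hypothesis it provides a $\lambda$ for which the set can be taken of category II.

We use two classical results. The *Borel–Cantelli lemma* states that if a sequence of events has summable probabilities, then almost surely only finitely many of them occur. *Baire's theorem* states that a nonempty complete metric space, such as $\Omega$, is not of category I in itself.

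## 3 Two preliminary results

Both lemmas are standard, and we prove them for completeness.³

**Lemma 1** *Let $Y_1,Y_2,\ldots$ be $\mathbb N_0$-valued random variables on a space with probability measure $\nu$. Then*

$$q(n)=\min\{m\in\mathbb N_0\mid \nu(Y_n>m)\le 2^{-n}\}$$

*is well defined, and $\nu$-almost surely $Y_n\le q(n)$ for all large $n$.*

**Proof.** As $m$ grows the events $\{Y_n>m\}$ decrease to the empty set, so the minimum exists. The events $\{Y_n>q(n)\}$ have summable probabilities, so the Borel–Cantelli lemma applies. ■

Define $X_n:\Omega\to\mathbb N_0$ by

$$X_n(\omega)=\begin{cases}\text{the date of the $n$th 1 in }\omega & \text{if there is one,}\\ 0&\text{otherwise.}\end{cases}$$

For $m\in\mathbb N_0$, the event $\{X_n>m\}$ is a countable disjoint union of cylinders: those given by the histories longer than $m$ that end with their $n$th 1. For a sequence of *deadlines* $g:\mathbb N\to\mathbb N_0$ let

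$$A(g)=\{\omega\mid X_n(\omega)\le g(n)\text{ for all large }n\}.$$

This set is the union over $k\in\mathbb N_0$ of the sets

$$A_k(g)=\{\omega\mid X_n(\omega)\le g(n)\text{ for all }n>k\}.$$

**Lemma 2** *Each $A_k(g)$ is closed and nowhere dense. Hence $A(g)$ is a Borel set of category I.*

**Proof.** The events $\{X_n>g(n)\}$ are open, so $A_k(g)$ is closed. Given a history of length $\ell$, take $n>\max\{k,\ell\}$ and continue the history with $g(n)$ zeros and then 1's forever. The $n$th 1 comes after date $g(n)$. So $A_k(g)$ contains no cylinder. ■

³ In set theory, Lemma 1 is the usual argument that every integer sequence added by random forcing is dominated by an old one. Lemma 2 is the usual argument that an eventually bounded family of sequences is of category I. See Bartoszyński and Judah (1995).

## 4 An unmanipulable category test

The test assigns to each prediction $P$ the deadlines supplied by Lemma 1:

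$$q_P(n)=\min\{m\in\mathbb N_0\mid P(X_n>m)\le 2^{-n}\},\qquad t(P)=A(q_P). \tag{2}$$

**Proposition 3** *The test $t$ in (2) is a category test. Every $\mu\in\Delta(\Delta(\Omega))$ fails it, in the sense of (1), on the complement of a category I set.*

**Proof.** By Lemma 2, $t(P)$ is a Borel set of category I. Lemma 1, with $\nu=P$ and $Y_n=X_n$, gives $P(t(P))=1$. Hence $t\in T_C$.

Now fix $\mu$. Each deadline $q_Q(n)$ is a Borel function of $Q$. Indeed, $q_Q(n)\le m$ if and only if $Q(X_n>m)\le 2^{-n}$, and $Q(X_n>m)$ is a countable sum of probabilities of cylinders. So Lemma 1 applies again, with $\nu=\mu$ and $Y_n(Q)=q_Q(n)$. It gives a sequence $g$ such that, for $\mu$-almost every $Q$,

$$q_Q(n)\le g(n)\quad\text{for all large } n.$$

Every such $Q$ has $t(Q)=A(q_Q)\subset A(g)$. Therefore (1) holds with $S=\Omega\setminus A(g)$, and $A(g)$ is of category I by Lemma 2. ■

The theorem of Dekel and Feinberg follows, with no appeal to the continuum hypothesis.

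**Corollary 4** *There is a random test $\lambda$ such that every $\mu\in\Delta(\Delta(\Omega))$ fails $\lambda$-almost every test on a category II set that has the cardinality of the continuum.*

**Proof.** Let $\lambda$ be the point mass at $t$, defined on all subsets of $T_C$, and let $S=\Omega\setminus A(g)$ be as above. If $S$ were of category I, then so would be $\Omega=S\cup A(g)$, contrary to Baire's theorem. Moreover, $S$ contains every concatenation of blocks $B_1B_2\cdots$ in which $B_n$ consists of either $g(n)$ or $g(n)+1$ zeros followed by a 1. There is a continuum of these. ■

**Remark 5** *A 1 that never arrives is not counted as late. This convention keeps $X_n$ finite, so an expert who correctly predicts that the 1's will stop needs no separate treatment. It corresponds to the removal of the dense set in Olszewski and Sandroni (2009). The event $\{X_n>m\}$ is a neighborhood of the set of realizations with fewer than $n$ 1's, with that set removed. One such event for each $n$ does the work of their doubly indexed family.*

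### 4.1 Finitely determined tests

A test is *finitely determined* if its acceptance sets are closed and nowhere dense, so that every rejection is established by a finite history. Dekel and Feinberg (2005, Proposition 5) extend their theorem to finitely determined approximations of category tests that reject the expert with small probability. For our test it is enough to specify in advance which deadlines are binding. Given $\varepsilon>0$, let $k$ be the least element of $\mathbb N_0$ with $2^{-k}<\varepsilon$, and set

$$t_\varepsilon(P)=A_k(q_P).$$

This test rejects as soon as, for some $n>k$, the $n$th 1 arrives after its deadline.

**Proposition 6** *For every $\varepsilon>0$ the test $t_\varepsilon$ is finitely determined, and $t_\varepsilon(P)\subset t(P)$ and $P(t_\varepsilon(P))>1-\varepsilon$ for all $P$. Every $\mu\in\Delta(\Delta(\Omega))$ fails all the tests $t_\varepsilon$ on the set $S$ found for it in Proposition 3.*

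**Proof.** The test is finitely determined by Lemma 2. By (2), it rejects $P$ with $P$-probability at most $\sum_{n>k}2^{-n}=2^{-k}<\varepsilon$. Finally, $A_k(q_Q)\subset A(q_Q)$, so any $Q$ with $S\cap t(Q)=\emptyset$ has $S\cap t_\varepsilon(Q)=\emptyset$ for every $\varepsilon$. ■

The last step uses only the inclusion $t_\varepsilon(Q)\subset t(Q)$. It therefore applies equally to the approximations of $t$ considered by Dekel and Feinberg. With $\lambda$ as in Corollary 4, this proves their Proposition 5 as well.
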